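\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}

\title{\bf The worst-case H\"older exponent of the backward problem for
parabolic and Burgers' equations with smooth time-dependent diffusion
on closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best H\"older exponent that a smooth diffusion coefficient
$A(x,t)$ guarantees in the backward problem for parabolic equations on a
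closed manifold, for example a periodic box. Let $m(t)$ be the largest
average of $\partial_tA(\xi,\xi)/A(\xi,\xi)$ over the invariant measures of
the geodesic flow of $A(\cdot,t)^{-1}$, and let
$\tau(t)=\int_0^t\exp(\int_0^s m)\,ds$. Every exponent below
$\tau(t)/\tau(T)$ is valid at time $t\in(0,T)$, for all continuous drifts and
bounded potentials. For every $A$, all larger exponents fail for a residual
set of smooth potentials. For a residual set of $A$ they fail without any
lower order term. We then consider the periodic Burgers' equation with noisy
samples of the final value, the source and the coefficient. Near any smooth
$A$, the minimax exponent of the mean squared error tends to
$\tau(t)/\tau(T)$ as the neighbourhood shrinks and the assumed smoothness
grows.
\end{abstract}

\section{Introduction}

Let $\Omega$ be a closed connected manifold of dimension $d\ge1$, the basic
example being the periodic box $\T^d$. This paper concerns the final value
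problem for \textbf{Burgers' equation}
\begin{equation}\label{burgers}
\left\{\begin{array}{ll}
u_t-\dv(A(x,t)\nabla u)=u\,{\bf a}\cdot\nabla u+G(x,t),
 &\quad (x,t)\in\Omega\times(0,T),\\[2pt]
u(x,T)=H(x),&\quad x\in\Omega,
\end{array}\right.
\end{equation}
where $A$ is smooth, symmetric and positive definite and ${\bf a}$ is a fixed
smooth vector field. The difference of two solutions satisfies a linear
equation
\begin{equation}\label{linear}
w_t-\dv(A(x,t)\nabla w)=b(x,t)\cdot\nabla w+c(x,t)w .
\end{equation}

Both backward problems are ill-posed. Well-posedness is replaced by the
conditional estimate
\begin{equation}\label{holder}
\|w(t)\|\le C\,\|w(0)\|^{1-\mu}\,\|w(T)\|^{\mu},\qquad 0<t<T,
\end{equation}
in the norm of $L^2(\Omega)$. The exponent $\mu$ is the fraction of the correct
digits of the data that survive at time $t$, so its best value limits every
regularization method. For the heat equation this value is $t/T$. We ask what
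it is when $A$ depends on both $x$ and $t$ and a gradient term is present.

Estimates of the form \eqref{holder} come from the convexity method of Agmon
and Nirenberg \cite{AN}; see also \cite{BT,Gh}. H\`ao and Duc \cite{HD}
improved the exponents for time-dependent operators, and Burgers' equation was
treated in \cite{Ca1,HDT}. Put
\[
q(x,\xi,t)=\frac{\partial_tA(x,t)\xi\cdot\xi}{A(x,t)\xi\cdot\xi},
\qquad
\tau[\alpha](t)=\int_0^t\exp\Big(\int_0^s\alpha(r)\,dr\Big)ds .
\]
For \eqref{linear}, the convexity method gives the exponents below
$\tau[\alpha](t)/\tau[\alpha](T)$ with
\begin{equation}\label{classical}
\alpha(t)=\max_{x,\xi}q(x,\xi,t)+\tfrac12\max_x A^{-1}b\cdot b .
\end{equation}
These can be far smaller than $t/T$, and Carasso \cite{Ca2} has stressed what
such a loss means for computation. Other work has lowered the regularity of
$A$ in time \cite{DP,DJP}, or shown that the modulus of continuity at $t=0$
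must be logarithmic \cite{KRS}. We know of no published result that identifies
the best exponent for a general coefficient $A(x,t)$.

We prove that the pointwise maximum in \eqref{classical} must be replaced by a
maximal average along geodesics, and that a continuous drift does not
contribute. Let $g_t=A(\cdot,t)^{-1}$, which is a Riemannian metric for each
$t$. Let $\mathcal M_t$ be the set of probability measures on the cosphere
bundle that are invariant under its geodesic flow. Define
\begin{equation}\label{theta}
m(t)=\max_{\pi\in\mathcal M_t}\int q(\cdot,t)\,d\pi,\qquad
\tau=\tau[m],\qquad
\theta_A(t)=\frac{\tau(t)}{\tau(T)} .
\end{equation}
Our results for the linear equation are as follows.
\begin{itemize}
\item Estimate \eqref{holder} holds for every $\mu<\theta_A(t)$, every
continuous $b$ and every bounded $c$ (Theorem~\ref{upper}).
\item For all smooth $A$ and $b$, it fails for every $\mu>\theta_A(t)$ when $c$
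lies in a residual subset of $C^\infty$. For a residual set of $A$ it fails
already with $b=0$ and $c=0$ (Theorem~\ref{lower} and
Corollary~\ref{generic}).
\end{itemize}
Thus $\theta_A$ is exactly the exponent that the principal part guarantees.
For a path of hyperbolic metrics on a surface, $m/2$ is the Thurston norm of
$-\partial_tg_t$.

Our starting point is the paper of Nane, Tuan and Tuan \cite{NTT}. They study
\eqref{burgers} on an interval when $H$, $G$ and the coefficient $A$ itself
are measured with random errors at $n$ points. They bound the error of a
quasi-reversibility method, assuming that the Fourier coefficients of $u$ have
Gaussian decay, and they give no lower bound. We use their model on the
regular grid $x_1,\dots,x_n$ of $\T^d$:
\begin{equation}\label{noise}
\widetilde H_i=H(x_i)+\sigma\epsilon_i,\qquad
\widetilde G_i(t)=G(x_i,t)+\vartheta\zeta_i(t),\qquad
\widetilde A_i(t)=A(x_i,t)+\overline\vartheta\,\overline\zeta_i(t).
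\end{equation}
Here $\sigma>0$, and the $\epsilon_i$ are independent standard normal
variables. The process $\zeta_i$ and the entries of the matrix
$\overline\zeta_i$ are Brownian motions. The pairs
$(\zeta_i,\overline\zeta_i)$ are independent of each other and of the
$\epsilon_i$. Theorem~\ref{minimax} shows that the minimax mean squared error
for $u(t)$ is $n^{-\theta_{A^0}(t)}$, up to an arbitrarily small change of the
exponent, when $A$ ranges over a small neighbourhood of any given $A^0$ and
sufficiently many derivatives are bounded.

For the stability estimate we conjugate the equation by an operator of order
zero, in order to average a symbol along geodesics. This device comes from the
theory of damped waves \cite{Le,Sj}. Here it is applied to a second derivative
along the flow.

Most of the work is in the proof of optimality. An approximate solution is not
enough, because an error of size $\lambda^{-N}$ in a slowly decaying mode
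destroys a solution of size $e^{-\lambda^2\tau(t)}$. In the classical
counterexamples to uniqueness, such as \cite{Al}, the error is absorbed into a
potential by dividing by the solution. For this the solution must not be too
small on most of $\Omega$, whereas the geodesics that realize $m(t)$ may
occupy a small part of it. We therefore use two families of Gaussian beams.
The first follows the maximizing geodesics. The second is much weaker, is
emitted from the region occupied by the first, and reaches every point. A
random combination of these beams is small only on a thin set, and a damped
parabolic equation moves the error off that set. The wave packet expansion
that we use is standard \cite{Ra,CR}.

We do not treat domains with boundary, the endpoint $\mu=\theta_A(t)$, or the
time $t=0$. We also do not claim that $\theta_A$ is the best exponent of each
individual equation. Section~\ref{s2} contains notation and preliminary
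lemmas. The main theorems are stated and proved in Section~\ref{s3}, and
Section~\ref{s4} applies them to \eqref{burgers} and \eqref{noise}.

\section{Some notation and preliminary lemmas}\label{s2}

We fix a reference metric on $\Omega$. It defines $dx$, the divergence,
distances and the norms $C^k$ and $H^k$. We write $Q=\Omega\times[0,T]$ and
\[
\cA(t)=-\dv(A(\cdot,t)\nabla\,\cdot\,),\qquad p(x,\xi,t)=A(x,t)\xi\cdot\xi .
\]
All coefficients are real, and smooth coefficients are extended smoothly a
little beyond $[0,T]$. Solutions of \eqref{linear} are energy solutions with
$w(0)\in L^2$. They satisfy the energy inequality $\|w(t')\|\le C\|w(t)\|$ for
$t\le t'$. Hence, if \eqref{holder} holds for one $\mu\in(0,1]$, it holds with
a common constant for all smaller $\mu\ge0$.

Functions on the cosphere bundle $S^*\Omega$ are identified with functions of
$(x,\xi)$ that are homogeneous of degree zero. Let $\Phi^t_s$ be the unit
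speed geodesic flow of $g_t$. Its generator is $\cX=\{\sqrt p,\cdot\}$, where
$\{f,f'\}=\partial_\xi f\,\partial_xf'-\partial_xf\,\partial_\xi f'$. Along a
unit speed geodesic $\gamma$ of $g_t$, the function $q$ equals
$q(\dot\gamma,t):=-\partial_tg_t(\dot\gamma,\dot\gamma)$. For
$F\in C^\infty(S^*\Omega\times[0,T])$ and $R\ge1$, put
\[
F_R=\frac1{R^2}\int_{-R}^R(R-|s|)\,F\circ\Phi^t_s\,ds,\qquad
m_R(t)=\max_{S^*\Omega}q_R(\cdot,t).
\]

\begin{lemma}\label{average}
\begin{enumerate}
\item[(a)] The functions $m_R$ are uniformly bounded, and $m_R$ is Lipschitz
with constant $e^{CR}$. Moreover $m_R\ge m$, and $m_R\to m$ pointwise as
$R\to\infty$.
\item[(b)] The map $A\mapsto\theta_A(t)$ is lower semicontinuous for the
$C^2(Q)$ norm.
\item[(c)] For every smooth $F$ there is a smooth $\chi$ with
$4\cX^2\chi=F-F_R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|m_R|\le\max|q|$, and the Lipschitz bound follows from Gronwall's
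inequality for the flow. Since $\int q_R\,d\pi=\int q\,d\pi$ for
$\pi\in\mathcal M_t$, we get $m_R\ge m$. Next, $m_R(t)=\int q\,d\pi_R$, where
$\pi_R$ is the probability measure with density $R^{-2}(R-|s|)$ on a piece of
orbit. Every weak limit point of $\pi_R$ is invariant, so $\limsup m_R\le m$.

(b) The quotient
\[
\frac{\tau[\alpha](T)-\tau[\alpha](t)}{\tau[\alpha](t)}
=\frac{\int_t^T\exp(\int_t^s\alpha)\,ds}{\int_0^t\exp(-\int_s^t\alpha)\,ds}
\]
increases with $\alpha$. By (a) and dominated convergence,
$\theta_A(t)=\sup_R\tau[m_R](t)/\tau[m_R](T)$. Each term of this supremum is
continuous in $A$.

(c) The second derivative of $(R-|s|)_+^3$ is $6(R-|s|)_+-6R^2\delta_0$. So we
may take
\[
\chi=-\frac1{24R^2}\int_{-R}^R(R-|s|)^3\,F\circ\Phi^t_s\,ds .\qedhere
\]
\end{proof}

We now prepare the construction of extremal solutions. Let $A,b,c$ be smooth,
let $\lambda$ be large, and put
\[
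h=\lambda^{-1},\qquad L=(\log\lambda)^{2/3}.
\]
This choice has two properties: $(CL)^{CL}=h^{-o(1)}$ for each $C$, while
$\exp(-L^{7/4}/C)$ is smaller than every power of $h$. By
Lemma~\ref{average}(a), we can mollify $m_L-2L^{-1/4}$ to obtain a smooth
function $\alpha$ with
\begin{equation}\label{alpha}
m_L-3L^{-1/4}\le\alpha\le m_L-L^{-1/4}\ \text{ on }[0,T],\qquad
|\alpha|\le C,\qquad|\alpha^{(j)}|\le e^{C_jL}.
\end{equation}
Set
\begin{equation}\label{P}
\tau_\lambda=\tau[\alpha],\qquad E=\tau_\lambda',\qquad
P=\partial_t+\cA(t)-b\cdot\nabla-c-\lambda^2E(t).
\end{equation}
Then $E'=\alpha E$ and $C^{-1}\le E\le C$. Also $\tau_\lambda\to\tau$
uniformly as $\lambda\to\infty$. The function $e^{-\lambda^2\tau_\lambda}v$
solves \eqref{linear} exactly when $Pv=0$.

The next lemma constructs a beam of amplitude $e^{\beta(s)}$ along a geodesic.
The equation determines $\beta''$ and leaves $\beta'(0)$ free.

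\begin{lemma}\label{beam}
Fix $C_0>0$ and an integer $N\ge1$, and let $h$ be small enough in terms of
them and of the coefficients. Let $t_0\in[0,T]$, and let
$\gamma:[s_-,s_+]\to\Omega$ be a unit speed geodesic of $g_{t_0}$ with
$-2L\le s_-\le0$ and $1\le s_+\le2L$. Suppose that
\begin{equation}\label{beta}
4\beta''(s)=\alpha(t_0)-q(\dot\gamma(s),t_0),\qquad\beta(0)=0,\qquad
|\beta'|\le C_0L,\qquad\beta\le C_0L .
\end{equation}
Then there is a real $v\in C^\infty(Q)$ with $v(\gamma(0),t_0)=1$ and
$Pv=r_0+r_-+r_+$, where
\[
\|v\|_{C^j}\le h^{-j-1},\qquad
\|r_\pm\|_{C^j}\le h^{-j-2}e^{\beta(s_\pm)}\quad(0\le j\le N),\qquad
\|r_0\|_{C^N}\le h^N .
\]
The function $r_\pm$ is supported within distance $Ch^{1/3}$ of
$(\gamma(s_\pm),t_0)$.
\end{lemma}

\begin{proof}
Put $\xi_0=\sqrt{E(t_0)}$ and $D=-i\partial$. On
$[s_-,s_+]\times\Omega\times\R$, for $t$ near $t_0$, consider
\[
\cD=hD_s+\frac{h^2}{2\xi_0}P .
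\]
We find an approximate solution of $\cD\phi=0$ and integrate it in $s$.

\smallskip\noindent\textbf{Step 1. Coordinates.}
Let ${\bf e}_1=\dot\gamma,{\bf e}_2,\dots,{\bf e}_d$ be a parallel orthonormal
frame along $\gamma$ for $g_{t_0}$. For each $s$ we use the normal coordinates
$x=\exp_{\gamma(s)}(\sum y_i{\bf e}_i(s))$, and we put $z=(y,t-t_0)$. By
compactness, these charts have a fixed size and their derivatives are bounded
independently of $\gamma$, $s$ and $t_0$.

The derivative in $s$ at fixed $x$ becomes
$\partial_s-{\bf v}(s,y)\cdot\partial_y$. Since the frame is parallel,
${\bf v}=(1,0,\dots,0)+O(|y|^2)$. At $t=t_0$ we have
$p=|\xi|^2(1+O(|y|^2))$. In these coordinates
\[
\cD=hD_s+\mathsf p(s,z,hD_y)+\frac{h^2}{2\xi_0}\partial_t
+h\,\mathsf r(s,z,hD_y)-\frac{h^2c}{2\xi_0},\qquad
\mathsf p=\frac{p-E(t)}{2\xi_0}-{\bf v}\cdot\xi ,
\]
where $\mathsf r$ is linear in $\xi$, with coefficients bounded in every
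$C^j$. At $z=0$, $\xi=(\xi_0,0,\dots,0)$ we have
\begin{equation}\label{jet}
\mathsf p=-\xi_0,\qquad\partial_\xi\mathsf p=0,\qquad\partial_y\mathsf p=0,
\qquad\partial_t\mathsf p=\tfrac12\xi_0(q-\alpha)=-2\xi_0\beta''(s).
\end{equation}

\smallskip\noindent\textbf{Step 2. The wave packet.}
Write $Z=z/\sqrt h=(Y,Z_{d+1})$ and set
\[
\phi=e^{\beta(s)+iS/h}\,\psi(s,Z),\qquad
S=\xi_0(s+y_1)+2\xi_0\beta'(s)(t-t_0).
\]
By \eqref{jet}, the term $\partial_sS=\xi_0+2\xi_0\beta''(t-t_0)$ cancels the
Taylor terms of $\mathsf p$ of degrees $0$ and $1$. The term $-ih\beta'$
coming from $hD_s$ cancels the term $ih\beta'$ coming from
$h^2\partial_t/(2\xi_0)$. Taylor's formula therefore gives, for every $J$,
\[
\cD\phi=h\,e^{\beta+iS/h}
\Big(D_s+\sum_{j=0}^Jh^{j/2}K_j(s)+h^{(J+1)/2}\widetilde K_J\Big)\psi .
\]
The $K_j(s)$ are differential operators in $Z$ whose coefficients are
polynomials, with coefficients bounded by $e^{C_jL}$. The operator
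$\widetilde K_J$ is a finite sum of such operators multiplied by smooth
functions of $(s,z)$, whose derivatives in $z$ obey bounds of the same kind.

The operator $K_0(s)$ is the sum of three terms:
\begin{itemize}
\item the Weyl quantization of a real quadratic form in $(Z,D_Y)$ with bounded
coefficients;
\item a bounded complex function of $s$;
\item the function $-E''(t_0)Z_{d+1}^2/(4\xi_0)$.
\end{itemize}
The propagator of the first term is unitary, and it transforms $Z$ and $D_Z$
by a linear Hamiltonian flow of norm at most $e^{CL}$. The second term
contributes a scalar factor bounded by $e^{CL}$. The third commutes with the
others, since $D_{Z_{d+1}}$ does not occur in $K_0$. It contributes the factor
$\exp(isE''(t_0)Z_{d+1}^2/(4\xi_0))$. So the propagator of $D_s+K_0$ between
any two points of $[s_-,s_+]$ is bounded by $e^{C_lL}$ for each of the norms
$\sum_{|\iota|+|\iota'|\le l}\|Z^\iota\partial^{\iota'}\psi\|_{L^2}$.

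Take $\psi=\sum_{j\le J}h^{j/2}\psi_j$, where
\[
(D_s+K_0)\psi_j=-\sum_{l<j}K_{j-l}\psi_l,\qquad
\psi_0(0)=e^{-|Z|^2/2},\qquad\psi_j(0)=0\quad(j\ge1).
\]
Every Schwartz seminorm of $\psi_j$ and of $\partial_s\psi_j$ is at most
$e^{CL}=h^{-o(1)}$. Multiply $\phi$ by a cutoff that equals $1$ for
$|z|\le h^{1/3}/2$ and $0$ for $|z|\ge h^{1/3}$, and keep the name $\phi$. The
cutoff acts where $|Z|\ge h^{-1/6}/2$, so it creates errors smaller than every
power of $h$. Each derivative in $(x,t)$ costs at most $h^{-1-o(1)}$, and
$e^\beta\le h^{-o(1)}$. Hence
\begin{equation}\label{packet}
\|\phi(s)\|_{C^j}\le e^{\beta(s)}h^{-j-o(1)},\qquad
\|\cD\phi(s)\|_{C^j}\le h^{J/2-j}.
\end{equation}

\smallskip\noindent\textbf{Step 3. Returns of the geodesic.}
The geodesic may come back to $\gamma(0)$, and we must prevent cancellation
there. Consider the set of $s$ for which the $g_{t_0}$-distance from
$\gamma(s)$ to $\gamma(0)$ is at most $h^{1/3}$. Two of its elements differ
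either by at most $2h^{1/3}$ or by at least the injectivity radius. So this
set is covered by intervals $|s-s_l|\le2h^{1/3}$, $0\le l\le l_0\le CL$, with
$s_0=0$ and $C^{-1}\le|s_l|\le2L$ for $l\ge1$. Define the entire function
\[
f(\zeta)=\prod_{l=1}^{l_0}\frac{e^{\zeta/L}-e^{s_l/L}}{1-e^{s_l/L}} .
\]
Then $f(0)=1$ and $f(s_l)=0$ for $l\ge1$. On the strip $|\re\zeta|\le3L$ we
have $|f|\le(CL)^{CL}=h^{-o(1)}$. By Cauchy's estimates, each derivative of
$f$ is at most $h^{-o(1)}$ on $|\re\zeta|\le2L$.

The function $\widetilde f=f\big(s+2i\xi_0(t-t_0)/h\big)$ does not depend on
$x$, and it is annihilated by $hD_s+h^2\partial_t/(2\xi_0)$. So multiplication
by $\widetilde f$ commutes with $\cD$. Put
$\widetilde v(x,t)=\int_{s_-}^{s_+}\widetilde f\phi\,ds$, the integral being
taken at fixed $(x,t)$. Then
\begin{equation}\label{Pv}
\frac{h^2}{2\xi_0}P\widetilde v
=\int_{s_-}^{s_+}\widetilde f\,\cD\phi\,ds
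+ih\big[\widetilde f\phi\big]_{s_-}^{s_+}.
\end{equation}

We evaluate $\widetilde v$ at $(\gamma(0),t_0)$. On the intervals with $l\ge1$
we have $|f|\le h^{1/3-o(1)}$, so they contribute at most $h^{2/3-o(1)}$. For
$|s|\le2h^{1/3}$, the point $\gamma(0)$ has coordinates $y=(-s,0,\dots,0)$.
There $S=0$, and $\widetilde f\phi=e^{-s^2/(2h)}+O(h^{1/3-o(1)})$. Since
$[s_-,s_+]\supset[0,1]$,
\[
|\widetilde v(\gamma(0),t_0)|\ge\sqrt{\pi h/2}-h^{2/3-o(1)}\ge\sqrt h .
\]
Take $v=\re\big(\widetilde v/\widetilde v(\gamma(0),t_0)\big)$ and $J=4N+6$.
The assertions follow from \eqref{packet} and \eqref{Pv}.
\end{proof}

We use Lemma~\ref{beam} in two ways.

\begin{lemma}\label{families}
Fix $N\ge1$ and let $h$ be small. There is a nonempty set $\Gamma\subset Q$
with the following properties, where $\rho=\operatorname{dist}(\cdot,\Gamma)$
and $0\le j\le N$.
\begin{enumerate}
\item[(a)] For each $z\in Q$ with $\rho(z)\le5h^{1/4}$ there is a real smooth
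$v_z$ with
\[
v_z(z)=1,\qquad\|v_z\|_{C^j}\le h^{-j-1},\qquad\|Pv_z\|_{C^N}\le2h^N .
\]
\item[(b)] For each $z\in Q$ there are real smooth $v'_z$ and $r_z$, with
$r_z$ supported in $\{\rho\le h^{1/4}\}$, such that
\[
v'_z(z)=1,\qquad\|v'_z\|_{C^j}\le h^{-j-1},\qquad
\|r_z\|_{C^j}\le h^{-j-3},\qquad\|Pv'_z-r_z\|_{C^N}\le2h^N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $t_0\in[0,T]$, take a geodesic $\gamma:[-L,L]\to\Omega$ of $g_{t_0}$ that
realizes the maximum $m_L(t_0)$. Solve the differential equation in
\eqref{beta} with $\beta(-L)=\beta(L)$. By Rolle's theorem $|\beta'|\le CL$.
By \eqref{alpha},
\[
2\beta(\pm L)-2\beta(0)=\int_{-L}^L(L-|s|)\beta''\,ds
=\frac{L^2}4\big(\alpha(t_0)-m_L(t_0)\big)\le-\frac{L^{7/4}}4 .
\]
So a maximum point of $\beta$ is at distance at least $L^{3/4}/C\ge1$ from
both ends. Move the origin of $s$ to such a point and subtract a constant from
$\beta$. Then
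\[
\beta\le\beta(0)=0,\qquad\beta'(0)=0,\qquad\beta(s_\pm)\le-L^{7/4}/8 .
\]
Call the new point $\gamma(0)$ by the name $x_*(t_0)$, and let
$\Gamma=\{(x_*(t),t):0\le t\le T\}$. No regularity of $x_*$ is needed.

(a) The point $z=(x,t)$ is within $6h^{1/4}$ of some $(x_*(t_0),t_0)$. Take
the geodesic of $g_t$ that starts at $x$ in a direction $O(h^{1/4})$-close to
$\dot\gamma(0)$, on the same interval, again with $\beta(0)=\beta'(0)=0$. By
Gronwall's inequality and \eqref{alpha}, the functions $\beta$ and $\beta'$
change by at most $e^{CL}h^{1/4}\le1$. Apply Lemma~\ref{beam}. Both $r_-$ and
$r_+$ are smaller than every power of $h$.

(b) Let $z=(x,t)$. Take a minimizing geodesic of $g_t$ with
$\gamma(s_-)=x_*(t)$ and $\gamma(0)=x$, so that $-C\le s_-\le0$. Continue it
up to $s_+=L$. Choose $\beta(0)=0$ and $\beta'(0)=-C_1L$. Since
$|\beta''|\le C$, a large constant $C_1$ gives $\beta(s)\le-Ls$ on $[0,L]$.
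On $[s_-,0]$ we have $\beta\le CL$. Apply Lemma~\ref{beam} and put $r_z=r_-$.
The term $r_+$ is smaller than every power of $h$.
\end{proof}

The last lemma turns a small potential into a small change of the diffusion.
It combines Doob's transform with Lagrangian coordinates.

\begin{lemma}\label{doob}
Let $c$ be smooth. There are a smooth function $\varphi>0$ and a smooth family
of diffeomorphisms $Y_t$ of $\Omega$ with the following property. If
$w_t=\dv(A\nabla w)+cw$, then $\widetilde w=(w/\varphi)\circ Y_t$ solves
\[
\widetilde w_t=\dv(\widetilde A\nabla\widetilde w),\qquad
\widetilde A(\cdot,t)=Y_t^*A(\cdot,t).
\]
For each $k$ there is $k'$ such that $\varphi\to1$ and $Y\to\mathrm{id}$ in
$C^{k+1}$ as $c\to0$ in $C^{k'}$.
\end{lemma}

\begin{proof}
Let $\psi$ solve $-\psi_t=\dv(A\nabla\psi)+c\psi$ with $\psi(T)=1$. Let
$\varphi$ solve $\varphi_t=\dv(A\nabla\varphi)+c\varphi$ with
$\varphi(0)=1/\psi(0)$. Both are positive. Put $\varrho=\varphi\psi$,
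${\bf J}=A(\psi\nabla\varphi-\varphi\nabla\psi)$ and $v=w/\varphi$. Direct
computation gives
\[
\varrho_t=\dv{\bf J},\qquad\varrho(0)=1,\qquad
\varrho v_t=\dv(\varrho A\nabla v)+{\bf J}\cdot\nabla v .
\]
Let $Y_t$ be the flow of $-{\bf J}/\varrho$. By the first two identities it
carries $dx$ to $\varrho\,dx$. By the third,
\[
\widetilde w_t=\big(\varrho^{-1}\dv(\varrho A\nabla v)\big)\circ Y_t
=\dv(\widetilde A\nabla\widetilde w).
\]
The last assertion follows from the Schauder estimates for $\psi-1$ and
$\varphi-1$.
\end{proof}

\section{Optimal stability for the backward problem for parabolic equations}
\label{s3}

We begin with the stability estimate. Its uniformity is needed in
Section~\ref{s4}.

\begin{theorem}\label{upper}
Let $A$ be smooth, $0<t<T$ and $0<\mu<\theta_A(t)$. Let $\mathcal K$ be a set
of continuous vector fields $b(x,t)$ that is compact for the uniform norm, and
let $c_0>0$. Then there is a constant $C$ such that \eqref{holder} holds for
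all solutions of \eqref{linear} with $b\in\mathcal K$ and $|c|\le c_0$.
Moreover, for some integer $k$, it holds with one constant when $A$ in
\eqref{linear} is replaced by any smooth symmetric $A'$ with
$\|A'-A\|_{C^k}\le1/k$.
\end{theorem}

\begin{proof}
Let $R$ be large. Constants $C_*$ are independent of $R$, while constants $C$
may depend on it.

\smallskip\noindent\textbf{Step 1. The weight.}
By compactness there is a smooth $b^0$, taken from a finite set, with
$|b-b^0|\le1/R$. Put $\ell=b^0\cdot\xi/\sqrt p$. Apply
Lemma~\ref{average}(c) to $F=q+2\cX\ell$. Integration by parts gives
$|(\cX\ell)_R|\le2\max|\ell|/R$. Since $\{p,\cdot\}=2\sqrt p\,\cX$,
\begin{equation}\label{symbol}
\partial_tp+\big\{p,\ b^0\cdot\xi-\{p,\chi\}\big\}
=p\,(q+2\cX\ell-4\cX^2\chi)=p\,F_R\le\Big(m_R+\frac{C_*}R\Big)p .
\end{equation}

\smallskip\noindent\textbf{Step 2. Conjugation.}
Let $\Psi$ be a family of pseudodifferential operators of order zero, smooth
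in time, with principal symbol $\chi$. The operators $e^{\pm\Psi}$ are bounded
on every Sobolev space, and $\partial_te^\Psi$ is bounded on $L^2$. We have
\[
e^\Psi\cA e^{-\Psi}=\cA+[\Psi,\cA]
+\int_0^1(1-r)\,e^{r\Psi}[\Psi,[\Psi,\cA]]e^{-r\Psi}\,dr ,
\]
and the integral is bounded on $L^2$. In the same way, conjugation changes a
smooth vector field by an operator bounded on $L^2$.

Now that $\Psi$ is fixed, choose a smooth $b^1$, again from a finite set, so
close to $b$ that $|b-b^1|\le1/R$ and
\[
\big\|e^\Psi\big((b-b^1)\cdot\nabla\big)e^{-\Psi}\big\|_{H^1\to L^2}\le1/R .
\]
The operator $b^0\cdot\nabla-[\Psi,\cA]$ has the purely imaginary principal
symbol $i(b^0\cdot\xi-\{p,\chi\})$. So it differs from its skew-adjoint part
$B$ by a bounded operator. Since $|b^1-b^0|\le2/R$, the function $v=e^\Psi w$
satisfies
\begin{equation}\label{conj}
v_t+\cA v=Bv+f,\qquad\|f\|\le\frac{C_*}R\|v\|_{H^1}+C\|v\| .
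\end{equation}

\smallskip\noindent\textbf{Step 3. The frequency.}
Assume $w(0)\ne0$. For positive times $v$ is locally in
$H^1_tL^2_x\cap L^2_tH^2_x$. As long as $v\ne0$, put
$\nu=\langle\cA v,v\rangle/\|v\|^2$ and $\mathcal N=-\log\|v\|$. Then
\begin{align*}
\nu'\|v\|^2
&=\langle(\partial_t\cA)v,v\rangle+2\re\langle(\cA-\nu)v,v_t\rangle\\
&=\langle(\partial_t\cA+[\cA,B])v,v\rangle-2\|(\cA-\nu)v\|^2
 +2\re\langle(\cA-\nu)v,f\rangle\\
&\le\langle(\partial_t\cA+[\cA,B])v,v\rangle+\tfrac12\|f\|^2 .
\end{align*}
The principal symbol of $\partial_t\cA+[\cA,B]$ is the left side of
\eqref{symbol}. Also $\mathcal N'=\nu-\re\langle f,v\rangle/\|v\|^2$.
G\aa rding's inequality and \eqref{conj} give
\begin{equation}\label{ode}
\nu'\le\Big(m_R+\frac{C_*}R\Big)\nu+C,\qquad
|\mathcal N'-\nu|\le\frac\nu R+C .
\end{equation}
In particular $\mathcal N$ stays finite, so $v$ never vanishes.

Let $\widetilde\tau=\tau[m_R+C_*/R]$ and $\nu_0=\nu(t)/\widetilde\tau'(t)$.
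By \eqref{ode}, $(\nu/\widetilde\tau')'\le C$. Hence
$\nu\ge\nu_0\widetilde\tau'-C$ on $(0,t]$ and $\nu\le\nu_0\widetilde\tau'+C$
on $[t,T]$. Integrating, we get
\begin{align*}
\mathcal N(t)-\mathcal N(0)&\ge D_1\nu_0-C,
& D_1&=(1-R^{-1})\,\widetilde\tau(t),\\
\mathcal N(T)-\mathcal N(t)&\le D_2\nu_0+C,
& D_2&=(1+R^{-1})\big(\widetilde\tau(T)-\widetilde\tau(t)\big).
\end{align*}
Eliminating $\nu_0$ gives \eqref{holder} for $v$, and hence for $w$, with the
exponent $D_1/(D_1+D_2)$. By Lemma~\ref{average}(a), this exponent tends to
$\theta_A(t)$ as $R\to\infty$. We fix $R$ so that it exceeds $\mu$.

For $A'$ we keep the same $\Psi$. If $A'$ is close enough to $A$ in $C^2$, the
inequality between the two ends of \eqref{symbol} holds for the symbol of
$A'$, with the same $m_R$ and with $C_*+1$ in place of $C_*$. We allow for
this when choosing $C_*$ in \eqref{ode}. The constants $C$ involve only
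finitely many derivatives of $A'$. This proves the last assertion.
\end{proof}

Our main result is that the decay law $\tau$ is attained by exact real
solutions, after an arbitrarily small smooth change of the equation.

\begin{theorem}\label{lower}
Let $A,b,c$ be smooth and let $k\ge1$. There is $a>0$ such that the following
holds for all large $\lambda$, with $\tau_\lambda\to\tau$ as in \eqref{P}.
\begin{enumerate}
\item[(a)] There are $c_\lambda\in C^\infty(Q)$ with
$\|c_\lambda\|_{C^k}\le1/\lambda$, and a real smooth solution $w$ of
\eqref{linear} with potential $c+c_\lambda$, such that
\begin{equation}\label{extremal}
\big\|e^{\lambda^2\tau_\lambda}w\big\|_{C^k(Q)}\le\lambda^a,\qquad
\|w(t)\|\ge\lambda^{-a}e^{-\lambda^2\tau_\lambda(t)}
\quad\text{for }0\le t\le T-\lambda^{-2}.
\end{equation}
\item[(b)] There are smooth coefficients $A_\lambda$, with $A_\lambda\to A$ in
$C^k$, and real smooth solutions of $w_t=\dv(A_\lambda\nabla w)$ that satisfy
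\eqref{extremal}.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) follows from Lemma~\ref{doob} and part (a), applied with $b=0$, $c=0$
and a larger $k$. To prove (a) we use two integers $K$ and $N\ge K+2k+2$. We
shall choose $K$ first and $N$ second, and then take $h$ small. The exponents
$a_0,a_1,a_2$ below depend only on $d$ and $k$. The exponents $a_1',a_2'$ may
also depend on $K$, but not on $N$.

\smallskip\noindent\textbf{Step 1. An approximate solution that is rarely
small.}
Let $\mathcal Z\subset Q$ be an $h^3$-dense set with at most $Ch^{-3d-3}$
points. With the functions of Lemma~\ref{families}, put
\[
W=\sum_{z\in\mathcal Z,\ \rho(z)\le5h^{1/4}}\omega_zv_z
+h^K\sum_{z\in\mathcal Z}\omega'_zv'_z ,
\]
where the $\omega_z,\omega'_z$ are independent and uniform on $[-1,1]$. For
every realization,
\begin{equation}\label{Wbounds}
\|W\|_{C^{2k+2}}\le h^{-a_0},\qquad
\|PW\|_{C^{2k+2}}\le h^{K-a_0},\qquad
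\|PW\|_{C^{2k+2}(\{\rho>h^{1/4}\})}\le h^{N-a_0}.
\end{equation}

Choose a smooth function $\kappa$ with $h^K\le\kappa\le1$ and
$\|\kappa\|_{C^j}\le C_jh^{-j}$, such that
\[
\kappa=1\ \text{ on }\{\rho\le3h^{1/4}\},\qquad
\kappa=h^K\ \text{ on }\{\rho\ge4h^{1/4}\}.
\]
Put $\eta=h^{3d+3}$ and $\mathcal B=\{|W|\le2\eta\kappa\}\subset Q$. By their
$C^1$ bounds, $v_z$ and $v'_z$ are at least $1/2$ within distance $h^3$ of
$z$. So at each point of $Q$, one of the random variables enters $W$ with a
coefficient at least $\kappa/2$. Conditioning on the others, we see that the
point belongs to $\mathcal B$ with probability at most $4\eta$. By Fubini's
theorem we can fix a realization with $|\mathcal B|\le4\eta|Q|$. Let
$\mathcal B_t$ be the section of $\mathcal B$ at time $t$. Then
\begin{equation}\label{badtimes}
\mathcal J=\{t:|\mathcal B_t|>h^{3d}\}\quad\text{satisfies}\quad
|\mathcal J|\le Ch^3 .
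\end{equation}

\smallskip\noindent\textbf{Step 2. Moving the error away from the zeros of
$W$.}
Fix a smooth $\chi_0:\R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$
outside $[-2,2]$. Put $\chi=\chi_0(W/(\eta\kappa))$. Then $\chi=1$ outside
$\mathcal B$, and $|W|\ge\eta\kappa$ on the support of $\chi$. Let $V$ solve
the forward problem
\begin{equation}\label{damped}
PV+C_2\lambda^2\chi V=-PW,\qquad V(0)=0,
\end{equation}
where the constant $C_2$ is fixed below. Define
\[
\Theta=\min\big\{\lambda(\rho-h^{1/4})_+,\ (N-K)\log\lambda\big\},\qquad
f=e^\Theta V .
\]
The function $\Theta$ is Lipschitz in $(x,t)$ with constant $\lambda$. By
\eqref{Wbounds}, $|e^\Theta PW|\le h^{K-a_0}$. We multiply \eqref{damped} by
$e^{2\Theta}V$ and use the identities
\begin{align*}
A\nabla V\cdot\nabla(e^{2\Theta}V)
&=A\nabla f\cdot\nabla f-(A\nabla\Theta\cdot\nabla\Theta)f^2,\\
\int_\Omega e^{2\Theta}V\,b\cdot\nabla V
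&=-\int_\Omega\big(\tfrac12\dv b+b\cdot\nabla\Theta\big)f^2 .
\end{align*}
This gives
\[
\frac12\frac d{dt}\|f\|^2+\int_\Omega A\nabla f\cdot\nabla f
+C_2\lambda^2\int_\Omega\chi f^2
\le C_3\lambda^2\|f\|^2+Ch^{K-a_0}\|f\|,
\]
where $C_3$ does not depend on $C_2$. Take $C_2=C_3$. What remains of the
terms with $\lambda^2$ is at most $C_3\lambda^2\int_{\mathcal B_t}f^2$. For
$t\notin\mathcal J$, H\"older's inequality and the embedding
$H^1\subset L^{2d/(d-1)}$ give
\[
\lambda^2\int_{\mathcal B_t}f^2
\le C\lambda^2|\mathcal B_t|^{1/d}\|f\|_{H^1}^2\le Ch\,\|f\|_{H^1}^2 .
\]
The gradient part of this is absorbed on the left. Consequently
\[
\frac d{dt}\|f\|^2\le C\big(1+\lambda^2{\bf 1}_{\mathcal J}(t)\big)\|f\|^2
+Ch^{2(K-a_0)} .
\]
Since $\lambda^2|\mathcal J|\le Ch$, Gronwall's inequality yields
$\|f(t)\|\le Ch^{K-a_0}$ on $[0,T]$. On $\{\rho\ge\frac32h^{1/4}\}$ we have
$e^\Theta=h^{K-N}$. Therefore
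\begin{equation}\label{VL2}
\|V\|_{L^2(Q)}\le Ch^{K-a_0},\qquad
\|V\|_{L^2(\{\rho\ge\frac32h^{1/4}\})}\le Ch^{N-a_0}.
\end{equation}

\smallskip\noindent\textbf{Step 3. The potential.}
Let $Q_1=\{\rho\le2h^{1/4}\}$ and $Q_2=\{\rho\ge2h^{1/4}\}$. We apply the
local parabolic estimates \cite{LSU} to \eqref{damped} on cylinders whose
radius is a power of $h$, small enough for the rescaled coefficients to be
bounded in $C^{2k+2}$. They hold up to $t=0$ because $V(0)=0$. Up to a power
of $h$, they bound the $C^k$ norm of $V$ by its $L^2$ norm and the $C^{2k+2}$
norm of $PW$ on a slightly larger cylinder.

Near $Q_1$ we have $\kappa=1$, so the bounds for $\chi$ there involve a power
of $h$ that depends only on $d$ and $k$. Near $Q_2$ this power also depends on
$K$. From \eqref{Wbounds} and \eqref{VL2} we obtain
\[
\|V\|_{C^k(Q_1)}\le h^{K-a_1},\qquad\|V\|_{C^k(Q_2)}\le h^{N-a_1'} .
\]
If $K$ and then $N$ are large, it follows that $|V|\le\eta\kappa/2$ on $Q$.
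Then $|W+V|\ge\eta\kappa/2$ on the support of $\chi$, and the function
\[
c_\lambda=-\frac{C_2\lambda^2\chi V}{W+V},
\]
extended by zero, is smooth. By the quotient rule, and since $\kappa=1$ near
$Q_1$,
\[
\|c_\lambda\|_{C^k(Q_1)}\le h^{K-a_2},\qquad
\|c_\lambda\|_{C^k(Q_2)}\le h^{N-a_2'} .
\]
We fix $K$ and then $N$ so large that both bounds are at most $h$.

By \eqref{damped}, $P(W+V)=c_\lambda(W+V)$. So
$w=e^{-\lambda^2\tau_\lambda}(W+V)$ solves \eqref{linear} with potential
$c+c_\lambda$, and it satisfies the first bound in \eqref{extremal}. For the
second bound, let $t\le T-h^2$. By \eqref{badtimes} there is
$t'\in[t,t+h^2]\setminus\mathcal J$. At time $t'$ we have $|W+V|\ge\eta h^K$
outside a set of measure at most $h^{3d}$. We conclude by using
$\|w(t')\|\le C\|w(t)\|$ and
$\lambda^2(\tau_\lambda(t')-\tau_\lambda(t))\le C$.
\end{proof}

Let $\theta^*(t;A,b,c)$ be the supremum of those $\mu\in[0,1]$ for which
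\eqref{holder} holds, with some constant, for all solutions of \eqref{linear}.
A set is residual if it contains a countable intersection of dense open sets.
By Baire's theorem, residual sets are dense in the $C^\infty$ topology.

\begin{corollary}\label{generic}
For smooth $A$, continuous $b$ and bounded $c$ we have $\theta^*\ge\theta_A$
on $(0,T)$. Equality holds on all of $(0,T)$ in the following cases:
\begin{enumerate}
\item[(a)] for any smooth $A$ and $b$, and all $c$ in a residual subset of
$C^\infty(Q)$;
\item[(b)] for $b=0$, $c=0$, and all $A$ in a residual subset of the smooth
positive definite coefficients.
\end{enumerate}
\end{corollary}

\begin{proof}
The inequality is Theorem~\ref{upper}. Fix a rational $t\in(0,T)$ and an
integer $j\ge1$. Let $\mathcal O_{t,j}$ be the set of $c$ in case (a), or of
$A$ in case (b), for which there are a solution $w$ and a number $\mu\in(0,1)$
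with
\[
\mu<\theta_A(t)+1/j,\qquad\|w(t)\|>j\,\|w(0)\|^{1-\mu}\|w(T)\|^\mu .
\]
This set is open, by continuous dependence in the forward problem and by
Lemma~\ref{average}(b).

To see that it is dense, take $\mu\in(0,1)$ with
$\theta_A(t)<\mu<\theta_A(t)+1/j$, and apply Theorem~\ref{lower} with any
$k\ge2$. By \eqref{extremal},
\[
\frac{\|w(t)\|}{\|w(0)\|^{1-\mu}\|w(T)\|^\mu}
\ge C^{-1}\lambda^{-2a}
e^{\lambda^2(\mu\tau_\lambda(T)-\tau_\lambda(t))}\longrightarrow\infty .
\]
In case (b), Lemma~\ref{average}(b) also gives
$\mu<\theta_{A_\lambda}(t)+1/j$ for large $\lambda$. So $c+c_\lambda$,
respectively $A_\lambda$, belongs to $\mathcal O_{t,j}$ for large $\lambda$.

On the intersection of all the sets $\mathcal O_{t,j}$ we have
$\theta^*\le\theta_A$ at rational times. The function $\theta^*$ is
nondecreasing in $t$ by the energy inequality, and $\theta_A$ is continuous.
So the same holds at all times.
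\end{proof}

\begin{example}
On $\T^d$, let $A$ be diagonal with entries $A_i(x_i,t)$, and put
$\ell_i(t)=\int_\T A_i^{-1/2}dx_i$. Each $A_i\xi_i^2$ is constant along
geodesics. When it is not zero, the average of $\partial_t\log A_i$ along the
geodesic is $-2\ell_i'/\ell_i$. Hence
\[
m(t)=\max_i\big(-2\ell_i'(t)/\ell_i(t)\big).
\]
Rapid changes of the $A_i$ that preserve the lengths $\ell_i(t)$ leave
$\theta_A$ unchanged. They can make the exponent given by \eqref{classical} as
small as we wish.
\end{example}

\begin{example}
The heat equation $w_t=\Delta_{g_t}w$ has the form \eqref{linear} with a
smooth drift. Suppose that the metrics $g_t$ have negative curvature. Then the
measures carried by closed geodesics are dense in $\mathcal M_t$ \cite{Si}.
The first variation of length gives
\[
m(t)=2\sup_\gamma\Big(-\frac d{dt}\log\ell_\gamma(t)\Big),
\]
where $\ell_\gamma(t)$ is the length of the closed geodesic in the nontrivial
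free homotopy class $\gamma$. For hyperbolic surfaces the supremum is
Thurston's asymmetric norm \cite{Th} of $-\partial_tg_t$.
\end{example}

\section{Regularized solutions of optimal order for Burgers' equation}
\label{s4}

Fix a smooth coefficient $A^0$ and a number $M_0>0$. For $k\ge2$, let
$\mathcal F_k$ be the class of smooth solutions $u$ of \eqref{burgers}, taken
together with their data $(A,G,H)$, such that
\[
\|A-A^0\|_{C^k(Q)}\le1/k,\qquad\|u\|_{C^k(Q)}+\|G\|_{C^k(Q)}\le M_0 .
\]
We measure the distance between two sets of data by
\[
\delta=\|A_1-A_2\|_{L^2(Q)}+\|G_1-G_2\|_{L^2(Q)}+\|H_1-H_2\| .
\]

\begin{lemma}\label{stab}
Let $0<t<T$ and $0<\mu<\theta_{A^0}(t)$. If $k$ is large, then any two members
of $\mathcal F_k$ satisfy $\|u_1(t)-u_2(t)\|\le C\delta^\mu$.
\end{lemma}

\begin{proof}
We may assume $\delta\le1$. The difference $w=u_1-u_2$ satisfies
\[
w_t-\dv(A_1\nabla w)=u_1{\bf a}\cdot\nabla w+({\bf a}\cdot\nabla u_2)w+f,
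\qquad f=\dv\big((A_1-A_2)\nabla u_2\big)+G_1-G_2 .
\]
We have $\|f\|_{L^2(0,T;H^{-1})}\le C\delta$. Let $w^0$ solve the same linear
equation with $w^0(0)=0$. The energy estimate gives $\|w^0\|\le C\delta$ on
$[0,T]$. The function $w-w^0$ solves the homogeneous equation. Its norm is at
most $C$ at time $0$ and at most $C\delta$ at time $T$. The potentials are
uniformly bounded, and the drifts $u_1{\bf a}$ lie in a compact set by the
Arzel\`a--Ascoli theorem. Theorem~\ref{upper} completes the proof.
\end{proof}

Now let $\Omega=\T^d$ and $k>d$. From the observations \eqref{noise}, form the
discrete Fourier series $\widehat A,\widehat G,\widehat H$, truncated at
frequency $\beta_n=n^{1/(2k+d)}$. Fix a sequence in $\mathcal F_k$ whose data
are dense for the distance $\delta$. The regularized solution $\widehat u_n$
is the first member of this sequence whose data minimize the distance to
$(\widehat A,\widehat G,\widehat H)$ up to $1/n$. This is a quasi-solution in
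the sense of Ivanov, and we make no claim about the cost of computing it.

\begin{theorem}\label{minimax}
Let $\Omega=\T^d$, let $A^0$ be any smooth coefficient, and let $0<t<T$.
\begin{enumerate}
\item[(a)] If $0<\mu<\theta_{A^0}(t)$, then for every sufficiently large $k$,
\[
\sup_{\mathcal F_k}{\bf E}\|\widehat u_n(t)-u(t)\|^2\le Cn^{-\mu}.
\]
\item[(b)] If $\mu>\theta_{A^0}(t)$, then for every $k\ge2$ and all large $n$,
every estimator $\widetilde u_n$ based on \eqref{noise} satisfies
\[
\sup_{\mathcal F_k}{\bf E}\|\widetilde u_n-u(t)\|^2\ge n^{-\mu}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each discrete Fourier coefficient has variance at most $C/n$, uniformly in
time. For a function bounded in $H^k$, the squared errors of truncation and
aliasing are at most $C\beta_n^{-2k}$. So the distance $\widehat\delta$ from
$(\widehat A,\widehat G,\widehat H)$ to the true data satisfies
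\[
{\bf E}\,\widehat\delta^{\,2}\le C\big(\beta_n^d/n+\beta_n^{-2k}\big)
\le Cn^{-2k/(2k+d)} .
\]
The data of $\widehat u_n$ are within $2\widehat\delta+1/n$ of the true data.
Take $\mu<\mu'<\theta_{A^0}(t)$. Lemma~\ref{stab} and Jensen's inequality
bound the risk by $Cn^{-2k\mu'/(2k+d)}$. For large $k$ this is at most
$Cn^{-\mu}$.

(b) Let $\tau$ be the function \eqref{theta} for $A^0$. Choose
$\varepsilon>0$ with $(1+\varepsilon)\theta_{A^0}(t)<\mu$, and put
\[
\lambda^2=\frac{(1+\varepsilon)\log n}{2\tau(T)} .
\]
Take $A_\lambda$ and $w$ from Theorem~\ref{lower}(b), applied to $A^0$ with
$k+1$ in place of $k$. Set
\[
u_\pm=\pm e^{-\lambda}w,\qquad G=-e^{-2\lambda}\,w\,{\bf a}\cdot\nabla w .
\]
The nonlinearity is even, so $u_+$ and $u_-$ solve Burgers' equation with the
same coefficient $A_\lambda$ and the same source $G$. By \eqref{extremal} and
\eqref{alpha}, both belong to $\mathcal F_k$ for large $n$, and
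\[
\max_\Omega|u_\pm(T)|=o(n^{-1/2}),\qquad
\|u_+(t)-u_-(t)\|^2\ge n^{-(1+\varepsilon)\theta_{A^0}(t)-o(1)} .
\]
The two laws of the observations differ only in the means of the
$\widetilde H_i$. Their Kullback--Leibler divergence is
$2\sigma^{-2}\sum_iu_+(x_i,T)^2$, which tends to zero. So their total
variation distance is at most $1/2$ for large $n$. By Le Cam's two-point
argument \cite[Chapter~2]{Ts}, the risk of any estimator under one of the two
laws is at least $\frac1{16}\|u_+(t)-u_-(t)\|^2$. This exceeds $n^{-\mu}$ for
large $n$.
\end{proof}

\end{document}
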